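\documentclass{llncs}
\usepackage{amsmath,amssymb,array}
\usepackage{algorithm,algpseudocode}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\one}{\mathbf{1}}

\title{When Is a Lamb Worth Sacrificing?\\
Destructive Object Handling with Random Risks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
In the Destructive Object Handling (DOH) problem, $n$ objects are assigned to
$k$ handlers, and an object that fails destroys everything on its handler. It
sometimes pays to give up one handler as a ``sacrificial lamb''. We ask when
this happens in a typical instance, and how much value survives. We take the
survival probabilities to be independent and uniform, and let $k\to\infty$
with $n=k^{2+o(1)}$.

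For objects of identical value we prove a sharp threshold at
$n=k^2/\ln(k/2)$. Below it, with high probability, every handler of every
optimal allocation survives with probability $1-o(1)$. Above it, exactly one
handler is sacrificed. For i.i.d.\ values of finite variance and
$n/k^2\to\lambda\in(0,\infty)$, we give a variational formula for the limit of
the optimum. A simple one-pass algorithm obtains at least $4/5$ of this limit.
We give a necessary and sufficient condition for it to obtain all of it, in
which case the limit is explicit. The condition holds for every $\lambda$ if
the values are identical or have a log-concave density. It fails for small
$\lambda$ if their standard deviation exceeds their mean.
\end{abstract}

\section{Introduction}

Suppose that a depot must ship thousands of unstable crates on a hundred
trucks, and that every crate is safer on some trucks than on others. The
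obvious plan is to put each crate on its safest truck. A few crates, however,
are unsafe everywhere and endanger whatever travels with them. The dispatcher
could load all of these on one truck and write that truck off. How many crates
must there be before this is the right decision?

This is an instance of the Destructive Object Handling (DOH) problem of
Nithyanand, Toohill and Johnson~\cite{doh}. Object $j$ has value $v_j$, and it
does not self-destruct on handler $i$ with probability $p_{ij}$. If handler
$i$ receives the set $S_i$, then it carries value $V_i=\sum_{j\in S_i}v_j$,
survives with probability $P_i=\prod_{j\in S_i}p_{ij}$, and contributes
$ES_i=P_iV_i$. We study the following random version.

\begin{problem}\label{prob:random}
\emph{The Random DOH problem.} Let $v>0$ be a random variable with $\E v=1$ and
$\E v^2<\infty$. Draw $v_1,\dots,v_n$ from the law of $v$, and draw each
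$p_{ij}$ uniformly from $(0,1)$, all independently. Given these numbers, find a
partition $S_1\cup\dots\cup S_k$ of $\{1,\dots,n\}$ that maximizes
$ES=\sum_iES_i$. We write $\OPT$ for the maximum.
\end{problem}

Two observations in~\cite{doh} lead to this model.

\emph{The sacrificial lamb.} Some optimal allocations spread the risk, while
others overload a single handler. That paper describes this as a kind of phase
transition and analyzes it for identical objects, where the question is whether
the objects exceed the handlers' combined ideal loads. When the $p_{ij}$
differ, a lamb has a second use: it can take the \emph{worst} objects, well
before the handlers are full.

\emph{The experiments.} The scores of the heuristics in~\cite[Table~2]{doh} are
discussed there in terms of $n/k$. Yet the three rows with $n/k=5$ give the
ordered greedy heuristic scores of $.398$, $.585$ and $.890$, while all nine of
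its scores lie within $.031$ of $e^{-n/k^2}$. In Problem~\ref{prob:random},
this is the limiting fraction that survives when every object goes to its
safest handler. The instance distribution is not specified in~\cite{doh}, so we
use this agreement only as motivation.

\begin{table}[t]
\centering
\begin{tabular}{|m{4.6cm}|m{2.6cm}|m{6.6cm}|}
\hline
\textbf{Values} & \textbf{Regime} & \textbf{Result}\\ \hline
Finite variance (Sections~\ref{sec:value}, \ref{sec:approx}) &
$n/k^2\to\lambda$ &
$\OPT/n\to\Phi$, with $\frac45\Phi\le\varphi\le\Phi$ and an exact criterion for
$\varphi=\Phi$\\ \hline
Log-concave density, or all within a factor $3$ (Section~\ref{sec:logconcave})
& $n/k^2\to\lambda$ & $\varphi=\Phi$ for every $\lambda$\\ \hline
Variance above $1$ (Section~\ref{sec:dispersed}) & $n/k^2\to\lambda$ &
$\varphi<\Phi$ for all small $\lambda$\\ \hline
Identical (Section~\ref{sec:threshold}) & $n=k^{2+o(1)}$ &
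A lamb appears when $ke^{-k^2/n}$ crosses $2$\\ \hline
\end{tabular}
\caption{Summary of Results. Here $\varphi=\varphi(\lambda)$ is the limiting
expected value per object of Algorithm~\ref{alg:safest}, given explicitly
in~(\ref{eq:phi}).}
\label{tab:summary}
\end{table}

\subsection{Contributions and Organization}

Table~\ref{tab:summary} lists our results. In Section~\ref{sec:value} we
identify the limit $\Phi(\lambda)$ of $\OPT/n$. In Section~\ref{sec:approx} we
analyze the algorithm that sends each object to its safest handler, unless its
risk there is too large for its value, in which case it goes to a lamb. We
determine exactly when this is asymptotically optimal, and show that in the
limit it never loses more than a fifth of the optimum.
Section~\ref{sec:special} applies the criterion to particular value
distributions. For example, with identical values and $n=k^2$, the optimum
saves about $50.1\%$ of the objects, against $36.8\%$ for the obvious plan.

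Section~\ref{sec:threshold} proves the sharp threshold for identical values.
Near the threshold, about $ne^{-k^2/n}$ objects do more harm than good even on
their safest handler, and a handler carries about $n/k$ objects. The theorem
says that a handler is sacrificed once these objects would fill \emph{two}
handlers.

\subsection{Related Work}

The closest work is~\cite{doh}, which gives hardness results, an FPTAS for
constant $k$, and algorithms for special cases. Goldberg and Rudolf~\cite{gr}
prove NP-hardness and give an FPTAS for choosing the best load for one handler.
Finster et al.~\cite{pooled} study pooled testing, which corresponds to
identical handlers of bounded size when objects may be left out, and obtain
constant-factor approximations. Flor\^encio, Herley and van
Oorschot~\cite{portfolio} study how to group accounts that share a password. We
know of no earlier determination of the optimum of random DOH instances, or of
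the point at which they call for a lamb.

Probabilistic analysis is well developed for assignment and packing problems
with linear objectives; see Dyer and Frieze~\cite{df}. Meanti et
al.~\cite{meanti} and van de Geer and Stougie~\cite{vdg} find the limiting
value of random multiknapsack problems by a uniform law of large numbers for
the Lagrangian dual. We borrow that strategy in Lemma~\ref{lem:upper}. Our
objective is not concave, and the number of multipliers grows with $k$.
Lemma~\ref{lem:support} is in the spirit of Border's characterization of
reduced-form auctions~\cite{border}. The condition in
Theorem~\ref{th:dispersed} says that $v$ lies outside Klefsj\"o's
$\mathcal{L}$-class of life distributions~\cite{klefsjo}.

\section{Value of Random DOH Problems}\label{sec:value}

Throughout, $k\to\infty$ and $n=k^{2+o(1)}$. We write $\lambda=n/k^2$, except
in statements that let $n/k^2$ tend to a fixed $\lambda$. An event holds
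\emph{with high probability} (w.h.p.) if its probability tends to $1$, and
$\Ot(a)$ denotes a quantity of absolute value at most $k^{o(1)}a$.

The \emph{hazard} $w_{ij}=-\ln p_{ij}$ is exponential with mean $1$. Let
$W_i=\sum_{j\in S_i}w_{ij}$, so that $P_i=e^{-W_i}$, and let $x_{ij}=kw_{ij}$.
We drop the index $j$ for a generic object. An allocation is summarized by
\[
m_i=\frac{kV_i}{n},\qquad h_i=\frac{W_i}{\lambda},\qquad\text{so that}\qquad
\frac{ES}{n}=\frac1k\sum_im_ie^{-\lambda h_i}.
\]
We first describe which vectors $(m_i,h_i)_i$ can be reached.

\begin{definition}
Let $T$ be exponential with mean $1$ and independent of $v$. For a
square-integrable function $s=s(v,T)\ge0$, put
\[
m(s)=\E[vs],\qquad h(s)=\tfrac12\E s^2,\qquad J(s)=m(s)e^{-\lambda h(s)}.
\]
A \emph{profile} is a tuple $(s_1,\dots,s_k)$ of such functions with
$\frac1k\sum_is_i\le T$. Let $\Phi_k(\lambda)$ be the supremum of
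$\frac1k\sum_iJ(s_i)$ over all profiles, and let
$\Phi(\lambda)=\sup_k\Phi_k(\lambda)$.
\end{definition}

Informally, $x_i$ is the ringing time of a clock that belongs to handler $i$.
We run the clocks at speeds of our choice and give the object to the first that
rings. Then $s_i$ is the reading of clock $i$ when we stop.

\begin{lemma}\label{lem:support}
For $\alpha_i\ge0$ and $\beta_i>0$,
\[
H(\alpha,\beta):=\E\max_i(\alpha_iv-\beta_ix_i)_+
=\max_{\text{profiles}}\ \frac1k\sum_i\bigl(\alpha_im(s_i)-\beta_ih(s_i)\bigr).
\]
\end{lemma}
\begin{proof}
Condition on $v$, and let $N(z)=\frac1k\sum_i(\alpha_iv-z)_+/\beta_i$. For
$z\ge0$, the maximum on the left is at most $z$ with probability $e^{-N(z)}$.
Its expectation is therefore
$\int_0^\infty(1-e^{-N(z)})\,dz=\E\int_0^\infty\min(T,N(z))\,dz$. On the other
hand,
\[
\alpha_ivs_i-\tfrac12\beta_is_i^2\le\int_0^{s_i}(\alpha_iv-\beta_ix)_+\,dx
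=\int_0^\infty\min\Bigl(s_i,\frac{(\alpha_iv-z)_+}{\beta_i}\Bigr)dz .
\]
For a profile, the average over $i$ is at most
$\int_0^\infty\min(T,N(z))\,dz$. Equality holds for
$s_i=(\alpha_iv-z_0)_+/\beta_i$, where $z_0$ is the least $z\ge0$ with
$N(z)\le T$. \qed
\end{proof}

\begin{lemma}\label{lem:upper}
W.h.p.\ the following holds for all disjoint sets $S_1,\dots,S_k$ with every
$W_i\le\ln n$. There are a profile and numbers $e_i\ge0$ with
$\frac1k\sum_ie_i=\Ot(k^{-1/5})$ such that
\[
m_i\le m(s_i)+e_i,\qquad h_i\ge h(s_i)-e_i,\qquad
m_ie^{-\lambda h_i}\le J(s_i)+e_i .
\]
\end{lemma}
\begin{proof}
Let $\epsilon=k^{-1/5}$ and
$\mathcal{D}=[0,1]^k\times[\epsilon,1+\epsilon]^k$. For disjoint sets and
$(\alpha,\beta)\in\mathcal{D}$,
\[
\frac1k\sum_i(\alpha_im_i-\beta_ih_i)
=\frac1n\sum_i\sum_{j\in S_i}(\alpha_iv_j-\beta_ix_{ij})
\le\widehat H(\alpha,\beta):=\frac1n\sum_j\max_i(\alpha_iv_j-\beta_ix_{ij})_+ .
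\]
We claim that w.h.p.\ $\widehat H\le H+O(\epsilon)$ on all of $\mathcal{D}$. A
term $\alpha_iv_j-\beta_ix_{ij}$ is positive only if $x_{ij}\le v_j/\epsilon$.
So moving every coordinate by at most $\epsilon^2$ changes the $j$th maximum by
at most $2\epsilon v_j$, and it suffices to treat a grid of $e^{O(k\ln k)}$
points. Truncating the values at $1/\epsilon$ does not increase $H$. It lowers
$\widehat H$ by at most $\frac1n\sum_j(v_j-1/\epsilon)_+$, which has mean
$o(\epsilon)$ because $\E v^2<\infty$. After truncation, Hoeffding's inequality
bounds the probability of an upward deviation $\epsilon$ at one grid point by
$\exp(-2n\epsilon^4)=\exp(-k^{6/5+o(1)})$. A union bound proves the claim.

By Lemma~\ref{lem:support}, for each $(\alpha,\beta)\in\mathcal{D}$ some
profile satisfies
\[
G(\alpha,\beta,s):=\frac1k\sum_i\bigl[\alpha_i(m_i-m(s_i))
+\beta_i(h(s_i)-h_i)\bigr]\le O(\epsilon).
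\]
The function $G$ is affine on the compact convex set $\mathcal{D}$, and it is
convex and $L^2$-continuous on the convex set of profiles. By the minimax
theorem~\cite{sion}, a single profile has $\max_{\mathcal{D}}G\le O(\epsilon)$.
Put $d_i=(h(s_i)-h_i)_+$. Evaluating the maximum gives
\[
\frac1k\sum_i\bigl[(m_i-m(s_i))_++d_i\bigr]
\le O(\epsilon)+\frac\epsilon k\sum_ih_i=\Ot(\epsilon).
\]
Finally, $m(s_i)\le\sqrt{2h(s_i)\E v^2}=O(1+h_i+d_i)$ and
$\lambda h_i\le\ln n$. Hence
\[
m_ie^{-\lambda h_i}-J(s_i)\le(m_i-m(s_i))_++m(s_i)\min(1,\lambda d_i)
\le(m_i-m(s_i))_++\Ot(d_i).
\]
Take $e_i$ to be this bound plus $d_i$. \qed
\end{proof}

A \emph{rule} looks at one object $(v,w_1,\dots,w_k)$ and, possibly at random,
assigns it to a handler or discards it. It is applied independently to every
object. Let $\one_i$ indicate that the object goes to handler $i$. By
independence,
\begin{equation}\label{eq:rule}
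\E\,ES_i=n\,\E[ve^{-w_i}\one_i]\,\bigl(\E e^{-w_i\one_i}\bigr)^{n-1}.
\end{equation}

\begin{lemma}\label{lem:lower}
Some rule has $\E\,ES/n\ge\Phi_k(\lambda)-\Ot(k^{-1/2})$.
\end{lemma}
\begin{proof}
For a rule, put $\bar m_i=k\E[v\one_i]$ and $\bar h_i=k\E[x_i\one_i]$. Let $K$
be the convex set of vectors obtained from those of rules by lowering the
$\bar m_i$ and raising the $\bar h_i$. The supremum of
$\frac1k\sum_i(\alpha_i\bar m_i-\beta_i\bar h_i)$ over $K$ is $H(\alpha,\beta)$
if $\alpha,\beta\ge0$, and is infinite otherwise. By Lemma~\ref{lem:support}
and the continuity of $H$, no hyperplane strictly separates the vector
$(m(s_i),h(s_i))_i$ of a profile from the closure of $K$. So it lies in that
closure, and some rule has
$\frac1k\sum_i\bar m_ie^{-\lambda\bar h_i}\ge\Phi_k(\lambda)-1/k$.

By Jensen's inequality, the last factor of~(\ref{eq:rule}) is at least
$e^{-\lambda\bar h_i}$. Since $(1-e^{-w})^2\le w$, the Cauchy--Schwarz
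inequality gives
$\E[v(1-e^{-w_i})\one_i]\le\frac1k(\bar h_i\E[v^2\one_i])^{1/2}$. Using
$\sqrt h\,e^{-\lambda h}\le\lambda^{-1/2}$, we obtain
\[
\frac{\E\,ES}n\ge\frac1k\sum_i\bar m_ie^{-\lambda\bar h_i}
-\frac1{k\sqrt\lambda}\sum_i\sqrt{\E[v^2\one_i]} .
\]
The last sum is at most $\sqrt{k\,\E v^2}$. \qed
\end{proof}

\begin{theorem}\label{th:limit}
If $n/k^2\to\lambda\in(0,\infty)$, then $\OPT/n\to\Phi(\lambda)$ in mean and in
probability. The same limit is attained by rules that discard nothing, and
hence by online algorithms.
\end{theorem}
\begin{proof}
Repeating a profile of length $r$ a total of $\lfloor k/r\rfloor$ times, and
padding with zeros, shows that $\Phi_k\to\Phi$. Also
$|\partial J/\partial\lambda|=O(h^{3/2}e^{-\lambda h})$ is bounded uniformly in
$s$ near any $\lambda>0$, so we may replace $n/k^2$ by its limit.

Handlers with $W_i>\ln n$ contribute at most $\frac1n\sum_jv_j$ in total.
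Emptying them and applying Lemma~\ref{lem:upper} gives $\OPT/n\le\Phi+o(1)$
w.h.p. Since $\OPT/n\le\frac1n\sum_jv_j$ is bounded in $L^2$, it follows that
$\E(\OPT/n-\Phi)_+\to0$.

Now take the rule of Lemma~\ref{lem:lower}, and send its discards to the
handler with the least $\E\,ES_i$. This loses at most a fraction $1/k$ of the
expected value. The resulting allocation has $ES\le\OPT$ and
$\E\,ES/n\ge\Phi-o(1)$. So both $ES/n$ and $\OPT/n$ converge to $\Phi$ in
mean. \qed
\end{proof}

\section{A Boundable Approximation}\label{sec:approx}

The simplest rule treats all working handlers alike and uses handler $k$ as a
lamb. It is shown in Algorithm~\ref{alg:safest} and runs in $O(nk)$ time. Like
the C-MMR heuristic of~\cite{doh}, it collects the harmful objects in one
place, but it recognizes them by a fixed cutoff $t$.

\begin{algorithm}[h]
\caption{The Safest Handler Algorithm}\label{alg:safest}
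\begin{algorithmic}
\Function{Safest}{$t,v_1,\dots,v_n,p_{11},\dots,p_{kn}$}
  \State $S_1,\dots,S_k\gets\emptyset$
  \For{$j=1\to n$}
    \State $i\gets\arg\max_g p_{gj}$
    \If{$-k\ln p_{ij}>tv_j$}
      \State $i\gets k$
    \EndIf
    \State $S_i\gets S_i\cup\{j\}$
  \EndFor
  \State \Return $\langle S_1,\dots,S_k\rangle$
\EndFunction
\end{algorithmic}
\end{algorithm}

The minimum of the $x_i$ has the law of $T$, and the minimizing handler is
uniform and independent of it. Let $U_t=\min(T,tv)$. Conditioning on $v$ gives
\begin{align*}
A_t&:=\E[v;\,T\le tv]=\E[v(1-e^{-tv})]=m(U_t),\\
B_t&:=\E[T;\,T\le tv]=\E[1-(1+tv)e^{-tv}]=h(U_t).
\end{align*}
Fix $t$ and let $n/k^2\to\lambda$. By~(\ref{eq:rule}), each handler $i<k$ has
$\E\,ES_i\sim\frac nkA_te^{-\lambda B_t}$, while $\E\,ES_k$ is exponentially
small. So the algorithm has $\E\,ES/n\to J(U_t)$. Since $B_t'=tA_t'$, the
derivative of $J(U_t)$ has the sign of $1-\lambda tA_t$. The best cutoff is
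therefore the unique $\tau$ with $\lambda\tau A_\tau=1$. From now on we use
this cutoff and drop the subscript $\tau$. Thus
\begin{equation}\label{eq:phi}
\lambda\tau A=1,\qquad W_*:=\lambda B,\qquad P_*:=e^{-W_*},\qquad
\varphi(\lambda):=J(U)=Ae^{-\lambda B}.
\end{equation}
From $U\le\tau v$ we get $2B\le\tau A$, and hence $W_*\le1/2$. Since
$(U,\dots,U)$ is a profile, $\varphi\le\Phi_k$ for every $k$.

\subsection{A Criterion for Optimality}

Define the \emph{price} $y=P_*(v-U/\tau)\ge0$ and the \emph{profit}
$\pi(s)=J(s)-\E[ys]$. The price vanishes where $T\ge\tau v$, so
$\E[yT]=\E[yU]$. Every profile therefore satisfies
\begin{equation}\label{eq:dual}
\frac1k\sum_iJ(s_i)\le\E[yT]+\frac1k\sum_i\pi(s_i)
=\varphi-\frac1k\sum_i\bigl(\pi(U)-\pi(s_i)\bigr).
\end{equation}
For real $\gamma$, let $b(\gamma)=\frac12\E(U-\gamma v)_+^2$. Note that
$b(0)=B$ and $b'(0)=-A$.

\begin{theorem}\label{th:criterion}
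We have $\Phi(\lambda)=\varphi(\lambda)$ if and only if
\begin{equation}\label{eq:criterion}
\omega\,b\bigl(\tau(1-e^{W_*-\omega})\bigr)\le W_*B
\qquad\text{for all }\omega>0.
\end{equation}
\end{theorem}
\begin{proof}
Fix $\omega>0$ and let $\gamma=\tau(1-e^{W_*-\omega})<\tau$. If
$\lambda h(s)=\omega$, then by the Cauchy--Schwarz inequality
\[
\pi(s)=\E[(ve^{-\omega}-y)s]=\frac{P_*}\tau\,\E[(U-\gamma v)s]
\le\frac{2P_*}\tau\sqrt{\frac{\omega\,b(\gamma)}\lambda}.
\]
Equality holds for a multiple of $(U-\gamma v)_+$, and for $\omega=W_*$ that
multiple is $U$. So~(\ref{eq:criterion}) says exactly that $U$ maximizes $\pi$.
In that case~(\ref{eq:dual}) gives $\Phi=\varphi$.

Conversely, suppose that $\pi(s)>\pi(U)$. As $\pi$ is continuous in $L^2$, we
may assume that $s\le CT$ for some constant $C$. For $k>C+1$, consider the
profile
\[
s_1=s,\qquad s_2=\dots=s_k=\min\Bigl(T+\frac{T-s}{k-1},\,\tau v\Bigr).
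\]
By dominated convergence, $(k-1)(s_2-U)\to(T-s)\one\{T<\tau v\}$ in $L^2$. The
gradient of $J$ at $U$ is $P_*(v-\lambda AU)=y$. Hence
\[
\sum_iJ(s_i)=J(s)+(k-1)\varphi+\E[y(T-s)]+o(1)=k\varphi+\pi(s)-\pi(U)+o(1).
\]
So $\Phi\ge\Phi_k>\varphi$ for large $k$. \qed
\end{proof}

\subsection{An Approximation for Arbitrary Values}

\begin{theorem}
For every law of $v$ in Problem~\ref{prob:random} and every $\lambda>0$, we
have $\varphi(\lambda)\ge\frac45\Phi(\lambda)$.
\end{theorem}
\begin{proof}
We use the higher price $\tilde y=v-U/\tau$. Put $z=\sqrt{2W_*}\le1$. Then
$\E[\tilde yT]=A-2B/\tau=A(1-z^2)$. If $\lambda h(s)=\omega$, then
$ve^{-\omega}-\tilde y\le e^{-\omega}U/\tau$, so
\[
J(s)-\E[\tilde ys]\le\frac{e^{-\omega}}\tau\sqrt{2B}\sqrt{2\omega/\lambda}
=Az\sqrt{2\omega}\,e^{-\omega}\le Aze^{-1/2}.
\]
As in~(\ref{eq:dual}), it follows that
$\Phi/\varphi\le e^{z^2/2}(1-z^2)+ze^{(z^2-1)/2}$. The first term is at most
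$1-z^2/2-3z^4/8$ by its power series. The second is at most $z(0.61+0.4z^2)$ by
convexity of the exponential. Finally, $0.61z-z^2/2<0.19$ and
$0.4z^3-3z^4/8<0.06$, so $\Phi/\varphi<5/4$. \qed
\end{proof}

\section{Special Cases}\label{sec:special}

\subsection{Log-Concave or Comparable Values}\label{sec:logconcave}

We use the following theorem of Karlin, Proschan and Barlow~\cite{kpb}. If $f$
is an integrable log-concave function on $[0,\infty)$, then the sequence
$\frac1{p!}\int_0^\infty u^pf(u)\,du$, for $p=0,1,2,\dots$, is log-concave.

\begin{theorem}\label{th:logconcave}
Suppose that $v$ has a log-concave density, or takes its values in an interval
$[u_0,3u_0]$. Then $\Phi(\lambda)=\varphi(\lambda)$ for every $\lambda>0$.
\end{theorem}
\begin{proof}
On $(-\infty,\tau)$ let $a=-b'$ and $c=b''$. Then
$c(\gamma)=\E[v^2;\,U>\gamma v]=\E[v^2e^{-\gamma_+v}]$, and
\[
a(\gamma)=\int_\gamma^\tau c(t)\,dt,\qquad
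b(\gamma)=\int_\gamma^\tau(t-\gamma)c(t)\,dt .
\]
We first show that $c^{-1/3}$ is convex. It is nondecreasing, and it is
constant for $\gamma\le0$. For $\gamma>0$, convexity amounts to
$3M_2M_4\le4M_3^2$, where $M_p=\E[v^pe^{-\gamma v}]$. For a log-concave density
this follows from the theorem just quoted. For values in $[u_0,3u_0]$, the
inequality $(v-u_0)(3u_0-v)\ge0$ gives
$4u_0M_3\ge M_4+3u_0^2M_2\ge2u_0\sqrt{3M_2M_4}$, as required.

Now let $\gamma=\tau(1-e^{W_*-\omega})$, so that
$d\gamma/d\omega=\tau-\gamma$, and let $r=b/(a\,(\tau-\gamma))$. Then
\[
\frac d{d\omega}\ln(\omega b)=\frac1\omega-\frac1r,\qquad
\frac d{d\omega}(r-\omega)=\frac{bc}{a^2}+r-2 .
\]
At $\omega=W_*$ we have $r=B/(A\tau)=W_*$. If $r-\omega$ is decreasing, then
$\omega b$ increases up to $W_*$ and decreases afterwards, which
proves~(\ref{eq:criterion}). So it suffices to show that $bc/a^2+r<2$.

For $u\in[0,1)$ put $R(u)=c(\gamma+u(\tau-\gamma))/c(\gamma)$. With
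$I_0=\int_0^1R(u)\,du$ and $I_1=\int_0^1uR(u)\,du$, we have
$bc/a^2+r=I_1/I_0^2+I_1/I_0$. Since $0<I_0\le1$, there is a $\kappa\ge0$ for
which $R_\kappa(u)=(1+\kappa u)^{-3}$ also has integral $I_0$. The function
$R^{-1/3}-(1+\kappa u)$ is convex and vanishes at $0$. So $R\ge R_\kappa$ up to
some point and $R\le R_\kappa$ after it. Consequently
\[
I_0=\frac{2+\kappa}{2(1+\kappa)^2},\qquad
I_1\le\int_0^1uR_\kappa(u)\,du=\frac1{2(1+\kappa)^2},
\]
and $I_1/I_0^2+I_1/I_0\le(2\kappa^2+5\kappa+4)/(2+\kappa)^2<2$. \qed
\end{proof}

For identical values, this gives
\[
\Phi(\lambda)=(1-e^{-\tau})\exp\bigl(-\lambda(1-(1+\tau)e^{-\tau})\bigr),
\qquad\text{where }\lambda\tau(1-e^{-\tau})=1 .
\]
At $\lambda=1$ we have $\tau\approx1.350$ and $\Phi\approx0.501$. For
exponential values,
\[
\Phi(\lambda)=\frac{\tau(2+\tau)}{(1+\tau)^2}\,e^{-1/(2+\tau)},
\qquad\text{where }\lambda\tau^2(2+\tau)=(1+\tau)^2 .
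\]

\subsection{Dispersed Values}\label{sec:dispersed}

\begin{theorem}\label{th:dispersed}
Suppose that $\E e^{-\gamma v}>1/(1+\gamma)$ for some $\gamma>0$. Then
$\Phi(\lambda)>\varphi(\lambda)$ for all sufficiently small $\lambda$. The
hypothesis holds whenever the variance of $v$ exceeds $1$.
\end{theorem}
\begin{proof}
As $\lambda\to0$ we have $\tau\to\infty$, $A\to1$, $B\to1$ and
$W_*\tau=B/A\to1$. The given $\gamma$ corresponds to
$\omega=W_*-\ln(1-\gamma/\tau)$, so $\omega/W_*\to1+\gamma$. Moreover,
$b(\gamma)\to\frac12\E(T-\gamma v)_+^2=\E e^{-\gamma v}$. Thus
$\omega b(\gamma)/(W_*B)\to(1+\gamma)\E e^{-\gamma v}>1$,
and~(\ref{eq:criterion}) fails. The last claim follows from
$\E e^{-\gamma v}=1-\gamma+\frac12\gamma^2\E v^2+o(\gamma^2)$ as
$\gamma\to0$. \qed
\end{proof}

A gamma distribution of mean $1$ is log-concave if its shape parameter is at
least $1$, and has variance above $1$ otherwise. The two theorems therefore
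meet at the exponential distribution.

\begin{corollary}
For gamma-distributed values, Algorithm~\ref{alg:safest} with cutoff $\tau$ is
asymptotically optimal for every $\lambda$ if and only if the shape parameter
is at least $1$.
\end{corollary}

\section{The Phase Transition for Identical Values}\label{sec:threshold}

\begin{theorem}\label{th:threshold}
Let all values equal $1$, let $n=k^{2+o(1)}$, and fix $\eta\in(0,1)$. W.h.p.\
every optimal allocation has the following form.
\begin{itemize}
\item[(a)] If $ke^{-k^2/n}\le2-\eta$, then $\min_iP_i=1-o(1)$.
\item[(b)] If $ke^{-k^2/n}\ge2+\eta$, then one handler has
$P_i\le\exp(-k^{1-o(1)})$, and all the others have $P_i>1/3$.
\end{itemize}
\end{theorem}

Near the threshold, the value at stake is of order $k/\ln^2k$. This is far
below the error in Lemma~\ref{lem:upper}, so the theorem cannot be read off
from the limit. We use the limit only to show that most handlers carry the
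predicted load. Those handlers then act as a market in which any single handler
can trade objects at known prices.

In this section $v\equiv1$. Put $\ell=n/k$, $V_*=\ell A=k/\tau$ and
$\delta=k^{-0.02}$. The numbers $\lambda,\tau,A,B,W_*,P_*$ and their
reciprocals are all $\Ot(1)$. A handler is \emph{typical} if
$|V_i/V_*-1|\le\delta$ and $|W_i-W_*|\le\delta$. It is \emph{poor} if
$ES_i\le k^{0.96}$. For large $k$, no typical handler is poor.

\subsection{Most Handlers Are Typical}

\begin{lemma}\label{lem:stable}
There is an absolute constant $c_0>0$ such that, for every $s$, with
$\mu=m(s)/A$ and $q=h(s)/B$,
\[
\pi(U)-\pi(s)\ge c_0P_*AW_*\min\{1,(\mu-1)^2+(q-1)^2\}.
\]
\end{lemma}
\begin{proof}
Let $\rho=\E[sU]/(2B)$. Using~(\ref{eq:phi}), we compute
\[
\Delta:=\frac{\pi(U)-\pi(s)}{P_*AW_*}
=2-2\rho+\mu\,\frac{1-e^{-W_*(q-1)}}{W_*}.
\]
If $s=0$ then $\Delta=2$, so assume $s\ne0$. If $W_*q>1$, then scaling $s$ down
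until $W_*q=1$ increases $J(s)$ and does not increase $\E[ys]$. It also leaves
$q\ge2$. So we may assume that $q\le1/W_*$.

We have $b(\gamma)=\int_{\mathbb{R}}(t-\gamma)_+\Pr[U>t]\,dt$. This is a
convolution of log-concave functions, so it is log-concave~\cite{prekopa}.
Hence $b(\gamma)\le Be^{-\gamma A/B}$ for all real $\gamma$. By the
Cauchy--Schwarz inequality,
$\E[sU]\le\gamma\E s+\sqrt{2b(\gamma)\E s^2}$. With $u=\gamma A/(2B)$, this
gives $\rho\le\mu u+\sqrt q\,e^{-u}$. Taking $u=\ln(\sqrt q/\mu)$, we obtain
\[
\Delta\ge2(1-\mu+\mu\ln\mu)+\mu\,\psi(q),\qquad
\psi(q):=\frac{1-e^{-W_*(q-1)}}{W_*}-\ln q .
\]
The first term is at least a constant times $\min\{1,(\mu-1)^2\}$. We have
$\psi(1)=\psi'(1)=0$. On $(0,1/W_*]$ the derivative $\psi'(q)$ has the sign of
$q-1$, because $qe^{-W_*q}$ increases there. On $[0.9,1.1]$ we have
$\psi''\ge1/4$, because $W_*\le1/2$. So $\psi(q)$ is at least a constant times
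$\min\{1,(q-1)^2\}$. The lemma follows from the first term if $\mu\le1/2$, and
from both terms otherwise. \qed
\end{proof}

\begin{lemma}\label{lem:typical}
W.h.p.\ every optimal allocation has at most $k^{0.85}$ atypical handlers.
\end{lemma}
\begin{proof}
Let $\OPT'$ be the optimum when objects may be discarded. Giving the discards
to the least valuable handler shows that $\OPT\ge(1-1/k)\OPT'$. Resampling one
object changes $\OPT'$ by at most $1$. So Lemma~\ref{lem:lower} and the bounded
differences inequality give $\OPT/n\ge\varphi-\Ot(k^{-1/2})$ w.h.p.

Take an optimal allocation and empty the handlers with $W_i>\ln n$, which costs
at most $1$. Apply Lemma~\ref{lem:upper}. The three quantities
\[
e_i,\qquad\pi(U)-\pi(s_i),\qquad J(s_i)+e_i-m_ie^{-\lambda h_i}
\]
are nonnegative. By~(\ref{eq:dual}) and the lower bound on $\OPT$, each has
average $\Ot(k^{-0.2})$. So for all but $k^{0.85}$ handlers, all three are
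$\Ot(k^{-0.05})$. For such a handler, Lemma~\ref{lem:stable} puts $m(s_i)$ and
$h(s_i)$ within $\Ot(k^{-0.025})$ of $A$ and $B$. Up to errors of that order,
we then have $m_i\le A$, $h_i\ge B$ and
$m_ie^{-\lambda h_i}\ge Ae^{-\lambda B}$. Together these force
$|m_i-A|+|h_i-B|=\Ot(k^{-0.025})$. So the handler was not emptied, and it is
typical. \qed
\end{proof}

\subsection{Exchanges}

Let $T_j=\min_ix_{ij}$ and $t_{ij}=\min_{g\ne i}x_{gj}$. Let
$C_i=\{j:x_{ij}=T_j\}$ be the set of objects whose safest handler is $i$.
Object $j$ is \emph{near} handler $i$ if $w_{ij}\le k^{-0.95}$. It is a
\emph{misfit} if $T_j>\tau$. We \emph{mark} the misfits among the first
$n_0=\min(n,\lceil3\ell e^\tau\rceil)$ objects. The expected number of marked
objects is $\sigma\ell$, where $\sigma=\min(ke^{-\tau},3)+o(1)$.

W.h.p.\ the following hold for all handlers $i\ne g$.
\begin{itemize}
\item[R1:] $t_{ij}\le10\ln k$ for every $j$.
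\item[R2:] At most $4\ell$ objects are marked. For every $u\ge1/k$, the
inequality $w_{ij}\le u$ holds for $\Ot(k^2u)$ objects, and for $\Ot(ku)$
marked objects.
\item[R3:] $\Ot(k^{0.1})$ objects are near both $i$ and $g$.
\item[R4:] Each of $|C_i|$, $\sum_{j\in C_i}x_{ij}$ and
$\sum_{j\in C_i}(t_{ij}-x_{ij})$ is $(1+o(1))\ell$.
\item[R5:] The set $F_i=\{j\in C_i:x_{ij}\le\sqrt B/2\}$ has between
$\ell\sqrt B/4$ and $\ell\sqrt B$ elements.
\item[R6:] Each of $\sum_{j\le n_0}(T_j-\tau)_+$ and
$\sum_{j\le n_0}(t_{ij}-\tau)_+$ is $(\sigma+o(1))\ell$.
\end{itemize}
Property R1 is a union bound. Each of the others concerns a sum of independent
terms, one per object. Every term is an indicator, or is exponential with mean
$1+o(1)$ conditionally on being nonzero. The means follow from the memoryless
property. Bernstein's inequality and a union bound over the handlers, and over
dyadic $u$ in R2, give the claims. From now on we assume R1--R6 and the
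conclusion of Lemma~\ref{lem:typical}, and we fix an optimal allocation.

Write $w_i(S)=\sum_{j\in S}w_{ij}$ and $f_i(S)=|S|e^{-w_i(S)}$. By R2 we have
$|S|\le\Ot(k)+kw_i(S)$, so $f_i(S)=\Ot(k)$ for every set $S$. It follows that,
whatever handler $i$ currently holds,
\begin{equation}\label{eq:cheap}
\text{adding an object $j$ with $x_{ij}\le10\ln k$ lowers $ES_i$ by at most
$\Ot(1)$.}
\end{equation}
Removing an object lowers $ES_i$ by at most $1$.

\begin{lemma}\label{lem:poor}
Every object held by a handler that is not poor is near that handler. At most
one handler is poor.
\end{lemma}
\begin{proof}
Suppose that $i$ is not poor and holds an object $j$ that is not near it.
Removing $j$ multiplies $ES_i$ by $(1-1/V_i)e^{w_{ij}}\ge1+k^{-0.95}/2$, which
gains at least $k^{0.01}/2$. By R1 and~(\ref{eq:cheap}), adding $j$ to its
safest handler costs $\Ot(1)$. This contradicts optimality.

Now suppose that the set $Q$ of poor handlers has at least two elements, and
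pick $i_0\in Q$. Move all objects held by $Q$ to $i_0$ and write off their
value, which is at most $|Q|k^{0.96}$. Then give each $i\in Q\setminus\{i_0\}$
those objects of $F_i$ that are held by $i_0$ or by a typical handler. Every
other object of $F_i$ is near both $i$ and an atypical handler outside $Q$. By
R3 there are $\Ot(k^{0.95})$ of those, so $i$ receives $k^{1-o(1)}$ objects.

By R5, $w_i(F_i)\le W_*/2$. So each object given to $i$ now survives with
probability at least $e^{-W_*/2}$, whereas on a typical handler it survived
with probability at most $e^{-W_*+\delta}$. The difference is $k^{-o(1)}$. The
objects left on typical handlers only become safer. The net gain is at least
$(|Q|-1)k^{1-o(1)}-|Q|k^{0.96}>0$, a contradiction. \qed
\end{proof}

Fix a handler $i$. Its price for object $j$ and its profit from a set $S$ are
\[
y_j=P_*(1-t_{ij}/\tau),\qquad\pi_i(S)=f_i(S)-\sum_{j\in S}y_j .
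\]
By R1, $|y_j|=\Ot(1)$. Misfits have negative prices. Call an object
\emph{relevant} if it is near $i$ or marked.

\begin{lemma}\label{lem:exchange}
Suppose that $|S_i|=\Ot(k)$, and that all but $\Ot(k^{0.99})$ objects of $S_i$
are relevant. Let $C$ be a set of $\Ot(k)$ relevant objects, none of them held
by a poor handler other than $i$. Then
$\pi_i(C)\le\pi_i(S_i)+\Ot(k^{0.99})$.
\end{lemma}
\begin{proof}
By R2 and R3, each handler $g\ne i$ is near $\Ot(k^{0.1})$ relevant objects.
Call a relevant object \emph{clean} if it is near no atypical handler other
than $i$. Only $\Ot(k^{0.95})$ relevant objects are not clean. Deleting these
from $C$ lowers $\pi_i(C)$ by at most $\Ot(k^{0.95})$, so we may assume that
all of $C$ is clean.

We change the allocation so that $i$ holds $C$. Each $j\in C\setminus S_i$ is
taken from its holder. It is near that holder by Lemma~\ref{lem:poor}, so the
holder is typical. Each $j\in S_i\setminus C$ is sent to the handler $g\ne i$
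with $x_{gj}=t_{ij}$. It is near $g$ by R1, so $g$ is typical if $j$ is clean.

Move the clean objects first, one at a time. A typical handler $g\ne i$ takes
part in $\Ot(k^{0.1})$ of these moves, each with hazard at most $k^{-0.95}$. So
throughout, its load is $V=(1+O(\delta))V_*$ and its survival probability is
$P=P_*+O(\delta)$. When it receives $j$, it gains
\[
P\bigl((V+1)e^{-t_{ij}/k}-V\bigr)\ge P\bigl(1-(V+1)t_{ij}/k\bigr)
\ge y_j-\Ot(\delta).
\]
When it gives up $j$, we have $w_{gj}\ge t_{ij}/k$, so it loses
\[
P\bigl(V-(V-1)e^{w_{gj}}\bigr)\le P\bigl(1-(V-1)t_{ij}/k\bigr)
\le y_j+\Ot(\delta).
\]
Then move the remaining $\Ot(k^{0.99})$ objects of $S_i\setminus C$.
By~(\ref{eq:cheap}), each changes the value of its new handler by at least
$y_j-\Ot(1)$. In total, $ES$ changes by at least
$\pi_i(C)-\pi_i(S_i)-\Ot(k\delta+k^{0.99})$. By optimality, this is not
positive. \qed
\end{proof}

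\subsection{Above the Threshold}

An ordinary load earns a profit of at most about $2P_*\ell/\tau$, while the
marked objects earn about $\sigma P_*\ell/\tau$. We compare the two.

\begin{proof}[of Theorem~\ref{th:threshold}(b)]
By~(\ref{eq:phi}), $\tau=1/\lambda+\tau e^{-\tau}$. If $ke^{-\tau}\le3$, then
$\tau e^{-\tau}=o(1)$, and so $ke^{-\tau}=(1-o(1))ke^{-k^2/n}$. In either case
$\sigma\ge2+\eta-o(1)$.

Let $i$ be a typical handler. Then $|S_i|=\Ot(k)$, and all of $S_i$ is relevant
by Lemma~\ref{lem:poor}. We have $t_{ij}\le x_{ij}$ outside $C_i$, and
$kW_*=\ell B\le\ell$. So R4 gives
\[
\sum_{j\in S_i}t_{ij}\le kW_i+\sum_{j\in C_i}(t_{ij}-x_{ij})\le(2+o(1))\ell .
\]
Therefore
\[
\pi_i(S_i)=V_i(P_i-P_*)+\frac{P_*}\tau\sum_{j\in S_i}t_{ij}
\le(2+o(1))\frac{P_*\ell}\tau .
\]
Let $C$ be the set of marked objects that are not held by a poor handler. Then
$\pi_i(C)\ge\frac{P_*}\tau\sum_{j\in C}(T_j-\tau)$. Since
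$P_*\ell/\tau=k^{1+o(1)}$, Lemma~\ref{lem:exchange} gives
$\sum_{j\in C}(T_j-\tau)\le(2+o(1))\ell$.

By R6, the same sum over all marked objects is at least $(2+\eta-o(1))\ell$. By
R1, each term is at most $10\ln k$. So a poor handler exists. It is unique by
Lemma~\ref{lem:poor}, and it holds $k^{1-o(1)}$ marked objects. By R2, half of
these have hazard at least $k^{-o(1)}$ on it. Its survival probability is
therefore at most $\exp(-k^{1-o(1)})$.

Suppose that another handler $g$ had $W_g>1.05$. It would hold an object with
$w_{gj}>1.05/V_g$. Since $g$ is not poor, removing this object gains at least
$0.04\,ES_g/V_g\ge1/n$. Adding it to the poor handler costs at most
$n\exp(-k^{1-o(1)})$. This contradicts optimality, so
$P_g\ge e^{-1.05}>1/3$. \qed
\end{proof}

\subsection{Below the Threshold}

\begin{proof}[of Theorem~\ref{th:threshold}(a)]
The hypothesis stays true when $\eta$ is decreased, so it suffices to show that
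w.h.p.\ every $P_i>1-\eta$. We have $\tau\ge1/\lambda\ge\ln(k/2)$. So $A$, $B$,
$P_*$ and $\lambda\tau$ tend to $1$. Also $ke^{-\tau}\le2-\eta$, so $n_0=n$,
every misfit is marked, and $\sigma\le2-\eta$. Two further properties hold
w.h.p.
\begin{itemize}
\item[R7:] For every set $X$ of at most $k^{0.85}$ handlers, at most $k^{0.99}$
objects that are not misfits have $\min_{g\notin X}x_{gj}\ge(1-2\delta)\tau$.
\item[R8:] For every $i$, at most $k^{1-\eta/8}$ objects have both
$t_{ij}\ge\eta\tau/2$ and $w_{ij}\le k^{-1+\eta/8}$.
\end{itemize}
In R7, the expected count for a fixed $X$ is
\[
n\bigl(e^{-(1-2\delta)(1-|X|/k)\tau}-e^{-\tau}\bigr)
=\Ot(\delta ne^{-\tau})=\Ot(k^{0.98}).
\]
By Chernoff's bound it exceeds $k^{0.99}$ with probability at most
$\exp(-k^{0.99})$, and there are only $\exp(\Ot(k^{0.85}))$ sets $X$. In R8 the
expected count is $\Ot(k^{1-3\eta/8})$, and Chernoff's bound applies again.

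Suppose that some handler survives with probability at most $1-\eta$. If there
is a poor handler, let $i$ be that handler. Otherwise let $i$ be any handler
with $P_i\le1-\eta$. In both cases $i$ is atypical and no other handler is
poor.

We check that $S_i$ satisfies the hypotheses of Lemma~\ref{lem:exchange}. This
is clear if $V_i\le k^{0.96}$, so assume that $V_i>k^{0.96}$. Call $j\in S_i$
\emph{wanted} if $x_{gj}<(1-2\delta)\tau$ for some typical $g$. Then
$(V_g+1)w_{gj}<1$, so adding $j$ to $g$ increases $ES_g$. By optimality,
removing $j$ decreases $ES_i$, which implies $w_{ij}<1/(V_i-1)$. Hence wanted
objects are near $i$. There are $\Ot(k)$ of them: this is trivial if
$V_i\le k+1$, and otherwise follows from R2 with $u=1/k$. By R7, applied to the
atypical handlers, all but $k^{0.99}$ of the other objects of $S_i$ are marked.
By R2 there are at most $4\ell$ marked objects. So the hypotheses hold.

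We apply Lemma~\ref{lem:exchange} with $C=C_i$, whose objects are near $i$ by
R1. By R4 we have $w_i(C_i)=(1+o(1))\lambda$, and also
$W_*=(1-o(1))\lambda$. Hence
\[
\pi_i(C_i)=|C_i|\bigl(e^{-w_i(C_i)}-P_*\bigr)
+\frac{P_*}\tau\sum_{j\in C_i}t_{ij}=(2+o(1))\lambda\ell .
\]
On the other hand,
\[
\pi_i(S_i)=\sum_{j\in S_i}(-y_j)_++\sum_{j\in S_i}\bigl(P_i-(y_j)_+\bigr).
\]
The first sum is at most $(\sigma+o(1))\lambda\ell$ by R6. If $i$ is poor, the
second is at most $ES_i\le k^{0.96}$. If $i$ is not poor, then $P_i\le1-\eta$
and $W_i\le\ln n$. In that case a term of the second sum is at most $1$, and it
is positive only if $t_{ij}\ge\eta\tau/2$. By R8, $S_i$ contains at most
$(1+W_i)k^{1-\eta/8}$ such objects.

Since $\lambda\ell=k^{1-o(1)}$, in both cases
$\pi_i(S_i)\le(2-\eta+o(1))\lambda\ell$. This contradicts
Lemma~\ref{lem:exchange}. \qed
\end{proof}

\section{Conclusions and Future Work}

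With independent uniform survival probabilities, the DOH problem is governed by
the density $n/k^2$. We have found the limiting optimum at every fixed density,
and determined when one cutoff and one lamb attain it. For identical values,
the phase transition observed in~\cite{doh} is a sharp threshold at
$n=k^2/\ln(k/2)$, where the surviving fraction still tends to $1$.

Several questions remain. Our threshold theorem covers only identical values.
For values bounded away from zero and satisfying the hypothesis of
Theorem~\ref{th:logconcave}, the same comparison of profits suggests a
threshold at $k\,\E e^{-vk^2/n}=2$, but we have not proved this. When the
criterion of Theorem~\ref{th:criterion} fails, we know $\Phi$ only through its
variational formula, and we do not know how many kinds of handler a
near-optimal profile needs. Finally, our error terms are not optimized and say
little about small $k$. It would be interesting to find the width of the
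critical window.

\end{document}
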